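# A Direct Proof of Exactness for the Convex Lifting of Continuous Multi-label Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the convex lifting of Pock et al. is exact for Total Variation regularization with a non-negative Borel data term and a compact interval of labels. The proof rests on one rounding formula, which does not increase the energy on average. The coarea formula is not assumed, but follows as a special case. The lifted functions need not be monotone in the label, a case that the original statement includes and its proof omits. When the optimal value is finite, almost every rounding of a relaxed minimizer solves the original problem, and almost every threshold solves the binary problem. The layer cake formula then recovers a solution from every binary minimizer if the data term is strictly positive. It can fail if the data term has zeros.

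## 1 Introduction

Stereo matching and image restoration are often posed as the minimization of a regularizer plus a non-convex data term. On a graph with ordered labels and convex interactions, Ishikawa [1] reduced this task to a minimum cut. Pock, Schoenemann, Graber, Bischof and Cremers [2] gave the continuous version for Total Variation (TV) regularization. Their main result has two parts. The labeling problem is equivalent to a binary problem in one more dimension [2, Theorem 1], and the binary problem is solved by thresholding a minimizer of its convex relaxation [2, Theorem 2].

In this paper we derive both parts from a single construction. Given a relaxed function $\phi$ and a level $\mu\in(0,1)$, we assign to the point $x$ a label $t$ that maximizes

$$\int_0^t\big(\phi(x,\gamma)-\mu\big)\,d\gamma .$$

We show that the resulting labelings have, on average over $\mu$, no more energy than $\phi$.

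This simplifies the proof in three ways. First, it needs only calculus, mollification and basic measure theory. No coarea formula, reduced boundary or calibration is taken as input. Second, one inequality replaces every use of a coarea formula in [2]. Third, it passes directly from an arbitrary relaxed function to a labeling, so no separate argument for monotonicity is needed.

Section 2 recalls the earlier arguments and the sources of our ideas. Section 3 contains the complete proof. Section 4 shows by an example that the layer cake statement in [2] needs a qualification when the data term has zeros. Section 5 concludes.

## 2 The Level Set Argument of Pock et al.

The proof in [2] represents a labeling $u$ by the indicator of its subgraph. It rewrites the TV term with the coarea formula of Fleming and Rishel [3] and the data term with a Dirac measure. Thresholding is then justified as in Chan, Esedoglu and Nikolova [4]. The argument is brief on the page, but it leaves two things to be supplied.

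- It quotes the coarea formula, and then a weighted anisotropic version of it in the lifted space.
- It computes the lifted energy only for indicators of subgraphs. The binary feasible set also contains functions that switch between 1 and 0 several times along the label axis. Their energy must be bounded from below before the two minima can be identified.

Ishikawa excludes such configurations by edges of infinite capacity. The later proofs by calibrations and generalized coarea formulas [5,6], which cover more general regularizers, likewise give infinite energy to non-monotone functions. We know of no earlier proof that treats them for the energy of [2].

Our ingredients have known origins. For monotone $\phi$, our rounding is the usual thresholding, or quantile, construction [2,4,7]. In general, the maximizer above is the inverse of the slope of a least concave majorant, a device familiar from isotonic estimation [8]. Isotonic regression is known to be an $\ell^1$ contraction (see [9]), and Proposition 1 below is an analogue of this fact for the isotropic TV. Replacing a maximum by an exponential integral is Laplace's method. Our contribution is to apply this rounding to the lifted problem and to prove Proposition 1 by a direct computation.

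## 3 A Direct Approach

Let $\Omega\subseteq\mathbb R^d$ be open, let $\Gamma=[0,1]$ and $\Sigma=\Omega\times\Gamma$, and let $\rho:\Sigma\to[0,\infty]$ be a Borel function. All functions below are Borel, and $0\cdot\infty=0$. The labeling problem is to minimize

$$F(u)=\mathrm{TV}(u)+\int_\Omega\rho(x,u(x))\,dx \tag{1}$$

over $u:\Omega\to\Gamma$, where

$$\mathrm{TV}(v)=\sup\Big\{\int_\Omega v\,\operatorname{div}\xi\,dx\;:\;\xi\in C_c^\infty(\Omega;\mathbb R^d),\ |\xi|\le1\Big\}.$$

The choice $\Gamma=[0,1]$ loses no generality. For a label interval $[a,a+\ell]$, rescaling the labels and using the data term $\rho(x,a+\ell\gamma)/\ell$ divides both (1) and the lifted energy (2) below by $\ell$.

**Definition 1.** For $\phi:\Sigma\to[0,1]$, the *column* $\phi_x:\mathbb R\to[0,1]$ is the function $\phi(x,\cdot)$, extended by $1$ to the left of $\Gamma$ and by $0$ to the right. Let $D$ be the set of $\phi$ for which almost every column has bounded variation, and let $D'$ consist of the $\{0,1\}$-valued members of $D$. For $\phi\in D$, put

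$$E(\phi)=\int_\Gamma \mathrm{TV}(\phi(\cdot,\gamma))\,d\gamma+\int_\Omega\int_\Gamma\rho(x,\gamma)\,d|\partial\phi_x|(\gamma)\,dx . \tag{2}$$

Here the distributional derivative $\partial\phi_x=(\partial\phi_x)^+-(\partial\phi_x)^-$ is a finite signed measure concentrated on $\Gamma$.

This is the energy $\int_\Sigma|\nabla\phi|+\rho\,|\partial_\gamma\phi|$, written with iterated integrals as in [2]. The extension of the columns encodes the boundary values 1 and 0, and bounded variation is what gives the second term a meaning. Both $D$ and $E$ are convex, and neither is affected by changing $\phi$ on a null set. Each variation is a supremum over countably many test fields. Together with the monotone class theorem, this gives the measurability needed for the iterated integrals below.

We use three elementary facts. Let $\eta_n$ be a standard mollifier of radius $1/n$, and let $\Omega_n=\{x:\operatorname{dist}(x,\mathbb R^d\setminus\Omega)>1/n\}$.

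- **(A)** For bounded $v$, we have $\int_{\Omega_n}|\nabla(v*\eta_n)|\le \mathrm{TV}(v)$. To see this, test $v$ with $\xi*\eta_n$.
- **(B)** If $v_n\in C^1(\Omega_n)$ are uniformly bounded and $v_n\to v$ a.e., then $\mathrm{TV}(v)\le\liminf_n\int_{\Omega_n}|\nabla v_n|$. To see this, integrate by parts against a fixed $\xi$.
- **(C)** An inequality between finite Borel measures on $\mathbb R$ that holds on open intervals holds on all Borel sets. It passes to open sets by additivity, and then to Borel sets by outer regularity.

We also use that a function $f$ of bounded variation on $\mathbb R$ has one-sided essential limits, with $\partial f([s,t])=f(t+)-f(s-)$, and that its TV on an open interval $I$ is $|\partial f|(I)$ [10, Chapter 3].

### 3.1 Rounding by Maximizing a Partial Integral

**Definition 2.** For $\phi:\Sigma\to[0,1]$ and $\mu\in(0,1)$, the *rounding* $u_\mu(x)$ is the smallest maximizer over $t\in\Gamma$ of

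$$h(x,\mu,t)=\int_0^t\phi(x,\gamma)\,d\gamma-\mu t. \tag{3}$$

The rounding is Borel in $(x,\mu)$, since $u_\mu(x)\le s$ exactly when the maxima of $h$ over $[0,s]$ and over $\Gamma$ agree.

Suppose that $t$ and $t'$ are maximizers at the same point $x$ for levels $\mu<\mu'$. Adding the two optimality inequalities gives $(\mu'-\mu)(t-t')\ge0$, so $t'\le t$. Hence, for each $x$, the rounding is non-increasing in $\mu$, and the maximizer is unique for all but countably many $\mu$.

We first estimate the regularizer.

**Proposition 1.** *For every $\phi:\Sigma\to[0,1]$,*

$$\int_0^1\mathrm{TV}(u_\mu)\,d\mu\le\int_\Gamma\mathrm{TV}(\phi(\cdot,\gamma))\,d\gamma. \tag{4}$$

*Proof:* We replace the maximizer by a mean, which can be differentiated. Let $\phi_n(\cdot,\gamma)=\phi(\cdot,\gamma)*\eta_n$ on $\Omega_n$, and define $h_n$ from $\phi_n$ by (3). For given $(x,\mu)$, let $P$ be the probability measure on $\Gamma$ with density proportional to $e^{nh_n(x,\mu,t)}$. Put

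$$L=\frac1n\log\int_\Gamma e^{nh_n}\,dt,\qquad w_n=\int_\Gamma t\,dP(t),\qquad q(\gamma)=P([\gamma,1]).$$

These are smooth functions of $(x,\mu)$. Writing $\nabla$ for the gradient in $x$ and differentiating under the integral, we find

$$\partial_\mu L=-w_n,\qquad \nabla L=\int_\Gamma\nabla h_n\,dP=\int_\Gamma q(\gamma)\,\nabla\phi_n(x,\gamma)\,d\gamma .$$

Since mixed derivatives commute,

$$\nabla w_n=\int_\Gamma\big(-\partial_\mu q(\gamma)\big)\,\nabla\phi_n(x,\gamma)\,d\gamma. \tag{5}$$

The weight $-\partial_\mu q(\gamma)=n\int_\gamma^1(t-w_n)\,dP(t)$ is non-negative, because $t-w_n$ is increasing in $t$ and has mean zero. Its integral over $\mu\in(0,1)$ is at most 1, because $0\le q\le1$. So (5) and (A) give

$$\int_0^1\!\!\int_{\Omega_n}|\nabla w_n|\,dx\,d\mu\le\int_\Gamma\int_{\Omega_n}|\nabla\phi_n|\,dx\,d\gamma\le\int_\Gamma\mathrm{TV}(\phi(\cdot,\gamma))\,d\gamma. \tag{6}$$

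We now let $n\to\infty$. By the theorems of Lebesgue and Fubini, for a.e. $x$ we have $\phi_n(x,\cdot)\to\phi(x,\cdot)$ a.e., and hence $h_n\to h$ uniformly in $t$. Fix such an $x$, a level $\mu$ with a unique maximizer, and $\varepsilon>0$. Let $K=\{t\in\Gamma:|t-u_\mu(x)|\ge\varepsilon\}$. There are numbers $c\in\mathbb R$, $\delta>0$ and a closed interval $J\subseteq\Gamma$ of positive length such that $h<c$ on $K$ and $h>c+\delta$ on $J$. The same inequalities hold for $h_n$ when $n$ is large, so $P(K)\le e^{-n\delta}/|J|\to0$.

Thus $w_n(x,\mu)\to u_\mu(x)$ for a.e. $(x,\mu)$. Applying (B) for a.e. $\mu$, and then Fatou's lemma, turns (6) into (4). □

Two choices of $\phi$ are of particular interest. Let $v:\Omega\to[0,1]$. If $\phi(x,\gamma)=\mathbf 1_{\{v(x)>\gamma\}}$, then $u_\mu=v$. If $\phi(x,\gamma)=v(x)$, then $u_\mu=\mathbf 1_{\{v>\mu\}}$. In these two cases, (4) gives the two inequalities in

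$$\mathrm{TV}(v)=\int_0^1\mathrm{TV}(\mathbf 1_{\{v>\mu\}})\,d\mu. \tag{7}$$

We have therefore proved the coarea formula for such $v$, on every open set and in every dimension.

Next we estimate the data term. The point is that the rounding only selects labels at which the column descends.

**Proposition 2.** *If $\phi_x$ has bounded variation, then*

$$\int_0^1\rho(x,u_\mu(x))\,d\mu\le\int_\Gamma\rho(x,\gamma)\,d(\partial\phi_x)^-(\gamma). \tag{8}$$

*Proof:* Write $f=\phi_x$ and $t_\mu=u_\mu(x)$. Since $f=1$ to the left of $\Gamma$ and $f=0$ to the right, $t_\mu$ maximizes $\int_0^t(f-\mu)$ over all $t\in\mathbb R$. Taking one-sided derivatives gives

$$f(t_\mu-)\ge\mu\ge f(t_\mu+).$$

If $\mu<\mu'$ and both $t_\mu$ and $t_{\mu'}$ lie in an open interval $I$, then $t_{\mu'}\le t_\mu$ and

$$\mu'-\mu\le f(t_{\mu'}-)-f(t_\mu+)=-\partial f([t_{\mu'},t_\mu])\le(\partial f)^-(I).$$

So the set $\{\mu:t_\mu\in I\}$ has diameter, and hence measure, at most $(\partial f)^-(I)$. By (C), the image of Lebesgue measure on $(0,1)$ under $\mu\mapsto t_\mu$ is at most $(\partial f)^-$. Integrating $\rho(x,\cdot)$ gives (8). □

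### 3.2 Exactness of the Convex Formulation

Integrating (8) over $\Omega$ and adding (4), we obtain for every $\phi\in D$

$$\int_0^1F(u_\mu)\,d\mu+\int_\Omega\int_\Gamma\rho\,d(\partial\phi_x)^+\,dx\;\le\;E(\phi). \tag{9}$$

The *lift* of a labeling $u$ is the function $\phi^u(x,\gamma)=\mathbf 1_{\{u(x)>\gamma\}}$. The labeling is recovered from $\phi=\phi^u$ by the layer cake formula

$$u(x)=\int_\Gamma\phi(x,\gamma)\,d\gamma. \tag{10}$$

**Theorem 1.** *Let $m=\inf F$.*

1. *For every labeling $u$ we have $\phi^u\in D'$ and $E(\phi^u)=F(u)$. Moreover,*
$$\inf_{D}E=\inf_{D'}E=m.$$
*In particular, $u$ minimizes $F$ if and only if $\phi^u$ minimizes $E$ over $D'$, or equivalently over $D$.*
2. *If $m<\infty$ and $\phi$ minimizes $E$ over $D'$ or over $D$, then $u_\mu$ minimizes $F$ for almost every $\mu\in(0,1)$.*
3. *If $m<\infty$, $\rho>0$ on $\Sigma$, and $\phi$ minimizes $E$ over $D'$, then the function $u$ given by (10) minimizes $F$, and $\phi=\phi^u$ almost everywhere.*

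*Proof:* The column of $\phi^u$ at $x$ has derivative $-\delta_{u(x)}$. So $\phi^u\in D'$, and the data terms of $E(\phi^u)$ and $F(u)$ agree. The TV terms agree by (7). Hence $\inf_DE\le\inf_{D'}E\le m$, while (9) gives $E\ge m$ on $D$. This proves part 1.

Now let $E(\phi)=m<\infty$. Since $F(u_\mu)\ge m$ for all $\mu$, inequality (9) forces $F(u_\mu)=m$ for a.e. $\mu$. This is part 2.

It also forces the second term of (9) to vanish. If $\rho>0$, almost every column is therefore non-increasing, up to a null set. A binary $\phi$ with such columns agrees a.e. with the lift of the function (10). For this function, $F(u)=E(\phi)=m$, which is part 3. □

It remains to treat thresholding. This does not require positivity of $\rho$.

**Theorem 2.** *Suppose that $m<\infty$ and that $\phi$ minimizes $E$ over $D$. Then, for almost every $\mu\in[0,1]$, the function $\mathbf 1_{\{\phi\ge\mu\}}$ belongs to $D'$ and minimizes $E$ over $D'$.*

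*Proof:* The set $\{\phi=\mu\}$ is null for all but countably many $\mu$, so we may work with $\chi^\mu=\mathbf 1_{\{\phi>\mu\}}$ for $0<\mu<1$. Its columns are $\chi^\mu_x=\mathbf 1_{\{\phi_x>\mu\}}$.

Apply (7) to a column $\phi_x$ of bounded variation, with $\mathbb R$ in place of $\Omega$. This shows that $\chi_x^\mu$ has bounded variation for a.e. $\mu$. By Fubini's theorem, $\chi^\mu\in D'$ for a.e. $\mu$. Applying (7) on each open interval and using (C), we get

$$|\partial\phi_x|=\int_0^1|\partial\chi^\mu_x|\,d\mu$$

as measures. We integrate $\rho$ against this identity, and apply (7) also to each slice $\phi(\cdot,\gamma)$. Tonelli's theorem then yields

$$\int_0^1E(\chi^\mu)\,d\mu=E(\phi)=m.$$

By Theorem 1, the integrand is at least $m$. So it equals $m$ for a.e. $\mu$. □

## 4 An Example with a Vanishing Data Term

Theorem 1 of [2] relates the minimizers of the two problems by the layer cake formula. By part 1 of our Theorem 1, every minimizer of $F$ does arise in this way from a binary minimizer of $E$. The stronger reading, that (10) turns *every* binary minimizer into a minimizer of $F$, is false for general $\rho\ge0$.

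Let $\Omega$ be bounded and non-empty, and let $\rho(x,\gamma)$ be the distance from $\gamma$ to $\{\frac15,\frac25,\frac45\}$. Let $\phi$ be the indicator of

$$\Omega\times\big([0,\tfrac15)\cup[\tfrac25,\tfrac45)\big).$$

Every slice of $\phi$ is constant, and its columns jump only at zeros of $\rho$. Hence $E(\phi)=0=m$. Formula (10) gives $u\equiv\frac35$, with $F(u)=|\Omega|/5>0$.

The positivity assumption in part 3 therefore cannot be dropped. The rounding is unaffected: it gives $u_\mu\equiv\frac45$ for $\mu<\frac23$ and $u_\mu\equiv\frac15$ for $\mu\ge\frac23$, and both are minimizers.

## 5 Conclusion

We have proved the equivalence and thresholding theorems of [2] from one rounding formula. The TV estimate comes from commuting two derivatives, and it contains the coarea formula. The data estimate comes from the first-order condition at a maximum. Together they show that the relaxation is exact for every non-negative Borel data term, without a monotonicity constraint. When the optimal value is finite, they also recover a solution from any relaxed minimizer, including those for which the layer cake formula fails.
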